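# The Trade-off Between Rounds and Communication in Mixed Models with Large Crossed Random Effects: Methodology and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Origin–destination flows are modeled with many crossed random effects, and the records are often held by nodes that cannot pool them. We determine, up to logarithmic factors, how many bits $K$ nodes must send to a server in $c$ rounds to bring the joint log likelihood within $\varepsilon$ of its full-data maximum. For $q$ origin and destination effects, under the least favorable design and partition, the answer is

$$Kq+\min\{Kq^2,\ q\,(Kq/\varepsilon)^{1/c}\}.$$

This holds for all $K\ge2$, all $c\ge1$, large $q$ and all $\varepsilon$ below a small multiple of $q$, for normal, Poisson and binomial responses. Variance components are assumed known, and for counts the linear predictor is assumed bounded. The error is truncated at $q$ and averaged under the hierarchical model. The upper bound is attained without a pilot estimator, by a method that also accommodates varying coefficients and dense random-effect covariances. The lower bound applies to arbitrary randomized protocols. For normal responses with an even number $\sigma$ of crossed factors, the last term is multiplied by $\sigma$, provided $(Kq/\varepsilon)^{1/c}$ exceeds a constant multiple of $K\log q$.

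**Keywords:** Communication Complexity, Crossed Random Effects, Distributed Computing, Entropy Power Inequality, Sufficient Statistics, Varying Coefficient Models

## 1 Introduction

Migration studies now work with millions of flows between pairs of regions. Flows that share an origin or a destination are dependent, so each region receives a push effect and a pull effect. The number $q$ of these crossed effects grows with the geographic resolution. When the records are divided among agencies or computing nodes, the cost of combining them grows as well.

Chalangar Jalili Dehkharghani and Lin (2025) pose this problem for the varying coefficient mixed model (VCMM). They seek to maximize the joint likelihood when $K$ nodes may send summaries of limited size in $c$ rounds. Their summaries are cross-product matrices, as in the lossless method of Luo et al. (2022), and contain of order $Kq^2$ numbers per round. They also give a one-step estimator that matches the full-data fit to first order, given a pilot that already converges at the full-sample rate and an accurate curvature approximation. Their work leaves open how much communication the constrained problem requires, and what an additional round saves.

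This paper answers both questions for origin–destination (OD) designs with known variance components and bounded likelihood curvature. Up to logarithmic factors, a constant error in the log likelihood costs $Kq^2$ bits in one round, $Kq+K^{1/2}q^{3/2}$ bits in two, and $Kq+K^{1/c}q^{1+1/c}$ bits in $c$. Thus, for normal responses, cross-product summaries have nearly optimal size in one round, although each row of the design has only two nonzero entries. They are polynomially too large once a second round is allowed.

Our lower bound differs from existing results in three respects.

- **It restricts neither messages nor computation.** Surrogate-likelihood methods (Shamir et al., 2014; Jordan et al., 2019) give upper bounds for nodes with similar data. Arjevani and Shamir (2015) prove multi-round lower bounds under a span assumption, and an unrestricted quadratic bound for one round. They ask for unrestricted multi-round bounds. The recent bounds of Wang (2026) and Dereziński et al. (2026) concern span and matrix–vector models.
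- **It resolves each number of rounds.** For dense least squares in dimension $d$, Vempala et al. (2020) and Ghadiri et al. (2024) show that the total cost is about $Kd+d^2$ when rounds are not fixed. Their results do not determine the cost for a given $c$ or for indicator designs.
- **It holds for data drawn from the model.** Bounds for distributed mean estimation (Duchi et al., 2014; Braverman et al., 2016) explain the term $Kq$. The additional cost found here, including its factor $K^{1/c}$, arises because each node's design is private and the true parameter is unknown.

Several ingredients are borrowed. The estimator combines leverage sampling (Spielman and Srivastava, 2011) with a gradient correction of the kind used by Johnson and Zhang (2013). Ghadiri et al. (2024) also combine sampling with iterative refinement. The lower bound follows the round-by-round pattern of pointer chasing (Nisan and Wigderson, 1993). It uses conditionally independent copies as in Zhang and Yeung (1998), and the entropy power inequality as in Oohama (1998). Its main new steps are two inequalities that limit how far one round can reduce the entropy of the full-data estimator.

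Section 2 formulates the problem and develops the estimator. Section 3 gives the lower bound and the resulting trade-off. Section 4 discusses migration analysis, and Section 5 concludes. Proofs are in the appendices. Throughout, $C$ is a universal constant whose value may change between occurrences, logarithms are natural, and $\|x\|_Q^2=x^\top Qx$.

## 2 Problem Formulation and Compressed Summaries for VCMMs

After spline expansion, let $\theta=(\tilde\beta^\top,\alpha^\top)^\top\in\mathbb R^d$ collect the $m_\beta$ spline coefficients and the $q$ random effects. A record $e$ consists of a design row $a_e=(\tilde x_e^\top,z_e^\top)^\top$, a weight $w_e>0$ and a response $y_e$. Given $\theta$, the responses are independent, with densities

$$\exp[w_e\{y\,a_e^\top\theta-\psi(a_e^\top\theta)\}]$$

relative to measures that do not depend on $\theta$. This covers a normal response with precision $w_e$, a Poisson rate with exposure $w_e$, and a binomial proportion from $w_e$ trials.

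Node $s$ holds a set $\mathcal D_s$ of records, whose rows and weights are unknown to the other nodes. Records at one node that have the same row are merged.

Following the hierarchical representation of penalized splines, $\theta$ has density proportional to $\exp(-\theta^\top P\theta/2)$ on a set $\Theta$. The matrix $P$ contains the spline penalty and $\Sigma_\alpha^{-1}$, and may be dense. The full-data estimator $\hat\theta$ minimizes over $\Theta$ the negative joint log likelihood

$$F(\vartheta)=\sum_e w_e\{\psi(a_e^\top\vartheta)-y_ea_e^\top\vartheta\}+\tfrac12\vartheta^\top P\vartheta .$$

Put $H_s=\sum_{e\in\mathcal D_s}w_ea_ea_e^\top$ and $H=P+\sum_sH_s$. We impose three conditions, with known constants $\chi,\kappa\ge1$.

- **(A1)** $P$ is known and positive definite, and $H\preceq\chi P$.
- **(A2)** $\Theta$ is a known closed convex set with the origin in its interior, and $\kappa^{-1}\le\psi''(a_e^\top\vartheta)\le\kappa$ for all $e$ and all $\vartheta\in\Theta$.
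- **(A3)** The rows are nonzero and belong to a known finite list $\mathcal A$.

In the normal model, (A2) holds with $\Theta=\mathbb R^d$ and $\kappa=1$. For OD data, $\log|\mathcal A|$ is the cost of naming an origin, a destination, a time and the recorded covariate values. No balance or similarity between nodes is assumed.

In a *$c$-round protocol*, the nodes simultaneously send self-delimiting binary messages to the server in each round. A message may depend on the node's data, on all earlier rounds, and on public and private randomness. After round $c$ the server reports $\tilde\theta\in\Theta$. The *budget* $T$ bounds the total length of all messages on every input. As in the original formulation, broadcasts from the server are not counted.

We call a protocol *$\varepsilon$-likelihood-preserving* for a class of designs if, for every design in the class and every partition,

$$E\min\{F(\tilde\theta)-F(\hat\theta),\,d\}\le\varepsilon. \tag{1}$$

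The expectation is over $\theta$, the responses and the protocol's randomness. In the normal model with $\Theta=\mathbb R^d$,

$$2\{F(\tilde\theta)-F(\hat\theta)\}=\sup_{u\ne0}\frac{\{u^\top(\tilde\theta-\hat\theta)\}^2}{u^\top H^{-1}u}.$$

Hence $\varepsilon\to0$ makes all contrasts agree with the full-data fit simultaneously, to within $o_p(1)$ standard errors. This is first-order equivalence in growing dimension.

### 2.1 Iterative Estimation from Randomly Rounded Weights

Each node rounds its weights at random, so that most records of low leverage receive weight zero. It also sends one vector, which restores its exact gradient at an anchor point. We may assume $\psi'(0)=0$, since subtracting a linear function from $\psi$ and shifting the responses leaves $F$ unchanged.

**Algorithm 1: Iterative Compressed-Summary Estimation**

*Input:* the partitions, the number of rounds $c$, and a resolution $R$. For $r=1,\dots,c$:

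1. If $r=1$, node $s$ sets $\bar\theta_s=E(\theta\mid\mathcal D_s)$, $A=A_s:=H_s+P/K$ and $R_r=R/K$. If $r\ge2$, it sets $\bar\theta_s=\theta^{(r-1)}$, $A=\tilde H$ and $R_r=R$.
2. For each $e\in\mathcal D_s$, let $u_e$ be the largest number of the form $2^j/(a_e^\top P^{-1}a_e)$, $j\in\mathbb Z$, that is at most $1/(R_r\,a_e^\top A^{-1}a_e)$. Independently round $w_e$ to an adjacent multiple $\omega_e$ of $u_e$, so that $E\omega_e=w_e$.
3. Node $s$ sends the pairs $(a_e,\omega_e)$ with $\omega_e>0$, together with
$$v_s=\sum_{e\in\mathcal D_s}\{w_ey_e+(\omega_e-w_e)\psi'(a_e^\top\bar\theta_s)\}a_e .$$
4. The server computes the minimizer $\theta^{(r)}$ over $\Theta$ of
$$\tilde F_r(\vartheta)=\sum_e\omega_e\psi(a_e^\top\vartheta)-\sum_sv_s^\top\vartheta+\tfrac12\vartheta^\top P\vartheta .$$
If $r=1$, it also forms $\tilde H=P+\sum_e\omega_ea_ea_e^\top$.

*Output:* $\tilde\theta=\theta^{(c)}$.

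Appendix A specifies the precision of $v_s$ and a length limit for each message.

**Theorem 2.1 (Likelihood preservation in $c$ rounds).** *Assume (A1)–(A3), and let $c\ge1$ and $0<\varepsilon\le d$. Put*

$$L=\log(8cK\kappa\chi d^2/\varepsilon),\qquad R=C_1\{KL+\kappa^6(Kd/\varepsilon)^{1/c}\},$$

*where $C_1$ is a sufficiently large universal constant. Then Algorithm 1 satisfies (1) with budget*

$$T\le Cc\,\big[KdL+(L+\log|\mathcal A|)\min\{Rd,\ K|\mathcal A|\}\big].$$

The proof is given in Appendix A. For bounded $\kappa$, the error bound starts from $Kd$, and each round divides it by a constant multiple of $R$. Here $R$ is, up to a constant, the limit on the number of transmitted records per parameter. The next section shows that no protocol does substantially better.

## 3 Communication Lower Bounds for Arbitrary Protocols

A *$\sigma$-factor design* has no fixed effects, and its $q$ random effects form $\sigma$ factors with $q/\sigma\ge2$ levels each. Every row indicates one level of each factor. Thus $d=q$ and $\log|\mathcal A|\le\sigma\log q$. The OD design is the case $\sigma=2$. In this section we take $\kappa=6$ and $\chi=3Kq$.

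**Theorem 3.1 (Lower bound for every number of rounds).** *There is a universal constant $C$ with the following property. Let $K\ge2$, $c\ge1$, $q\ge C$ and $0<\varepsilon\le q/C$, and let $\sigma$ be even. Consider either of two models:*

- *the normal model with $P=I$ and $\Theta=\mathbb R^q$;*
- *the Poisson or binomial model with $\Theta=[-1/\sigma,1/\sigma]^q$ and $P=JI$, where $J$ is sufficiently large given the other parameters.*

*Every $c$-round protocol that is $\varepsilon$-likelihood-preserving for the $\sigma$-factor designs satisfying (A1)–(A3) has $T\ge Kq$. If moreover*

$$(Kq/\varepsilon)^{1/c}\ge CK\log q, \tag{2}$$

*then*

$$T\ \ge\ \frac{\min\{Kq^2,\ \sigma q\,(Kq/\varepsilon)^{1/c}\}}{C\,c\,\log^3(Kq)}. \tag{3}$$

The proof is given in Appendix B. Informally, a node cannot evaluate its gradient at $\hat\theta$ without knowing $\hat\theta$, and it cannot afford to describe its gradient at all plausible values. Some uncertainty therefore survives each round.

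The first round needs a separate argument. At that stage each node knows the parameter only with its local precision, which is $K$ times smaller than the pooled precision. This produces the factor $K^{1/c}$.

Let $T^\star$ be the least budget of an $\varepsilon$-likelihood-preserving $c$-round protocol for $\sigma$-factor designs, under the least favorable $P$ and $\Theta$.

**Corollary 3.2 (The trade-off).** *Let $K,c,q,\varepsilon,\sigma$ be as in Theorem 3.1. Up to a factor polynomial in $\log(Kq^2/\varepsilon)$,*

$$T^\star\ \asymp\ Kq+\min\{Kq^2,\ \sigma q\,(Kq/\varepsilon)^{1/c}\}$$

*in each of the following cases:*

*(i) $\sigma=2$, with normal, Poisson or binomial responses;*

*(ii) any even $\sigma$, with normal responses, provided (2) holds.*

The proof is given in Appendix C.

## 4 Implications for Large-Scale Migration Analysis

For OD designs and $\varepsilon=1$, Corollary 3.2 gives the following costs, up to logarithmic factors.

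| Rounds | Necessary and sufficient bits |
|---|---|
| $1$ | $Kq^2$ |
| $2$ | $Kq+K^{1/2}q^{3/2}$ |
| $3$ | $Kq+K^{1/3}q^{4/3}$ |
| at least $1+\log q/\log K$ | $Kq$ |

A pilot from one node followed by one exchange is a two-round protocol. When $K\le q^{1-a}$ for a fixed $a>0$, no such method can preserve the likelihood on every design while sending only a few parameter-length vectors per node at logarithmic precision. With one node per region, so that $K\asymp q$, a second round lowers the cost from $q^3$ to $q^2$. Further rounds then save only logarithmic factors.

The migration analysis of Chalangar Jalili Dehkharghani and Lin (2025) has $q=308$ and $K=10$. For $c=1,2,3$, the term $q(Kq)^{1/c}$ is about $950{,}000$, $17{,}000$ and $4{,}500$, while $Kq=3{,}080$. These figures illustrate worst-case scaling only. They omit constants and logarithms, and particular designs may be cheaper.

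## 5 Summary and Future Directions

For OD models satisfying (A1)–(A3) with bounded curvature, we have determined the cost of likelihood preservation up to logarithmic factors, jointly in the number of nodes, rounds and effects and in the accuracy. Three questions remain open. We have not determined the additional cost of estimating variance components. For large $\sigma$, the bounds need not match when (2) fails. For count models with more than two factors, we have not shown that the cost stops growing at $Kq^2$.

## Appendix A: Proof of Theorem 2.1

We use two standard facts.

**(F1)** Consider independent, centered, symmetric $d\times d$ random matrices of norm at most $\mu$, whose second moments sum to at most $\mu I$. Their sum has norm above $1/2$ with probability at most $2de^{-1/(10\mu)}$. This is a case of the matrix Bernstein inequality (Tropp, 2012).

**(F2)** Let $\theta$ have density proportional to $e^{-V}$ on a closed convex set, with $\nabla^2V\succeq Q\succ0$ and mode $\theta_0$. Then $\operatorname{Cov}(\theta)\preceq Q^{-1}$ (Brascamp and Lieb, 1976), and $E\|\theta-\theta_0\|_Q^2\le d$.

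For the last claim, convexity of the domain gives $x^d\int e^{-V(\theta_0+x(\vartheta-\theta_0))}d\vartheta\le\int e^{-V}$ for $0<x\le1$. Differentiating at $x=1$ gives $E\langle\nabla V(\theta),\theta-\theta_0\rangle\le d$. Strong convexity completes the argument.

We first analyze the algorithm without length limits. The coordinates of $P^{-1/2}v_s$ are rounded to multiples of $\{\varepsilon/(64\kappa^3K^2d)\}^{1/2}$.

**Step 1: Curvature.** The rounded weights satisfy $|\omega_e-w_e|\le u_e$ and $\operatorname{Var}(\omega_e)\le u_ew_e$. Using the first-round weights, put $\tilde A_s=P/K+\sum_{e\in\mathcal D_s}\omega_ea_ea_e^\top$.

Let $\mathcal E_1$ be the event that $\frac12A_s\preceq\tilde A_s\preceq\frac32A_s$ for all $s$. On this event $\frac12H\preceq\tilde H\preceq\frac32H$, so in later rounds

$$u_e\,a_e^\top H^{-1}a_e\le 3/(2R). \tag{4}$$

Let $\mathcal E_r$ be the event that $\mathcal E_{r-1}$ holds and that the round-$r$ weights satisfy $\frac12H\preceq P+\sum_e\omega_ea_ea_e^\top\preceq\frac32H$. Apply (F1) with $\mu=K/R$ in the first round and $\mu=3/(2R)$ afterwards. Since $R\ge C_1KL$, the event $\mathcal E_c$ fails with probability at most $\varepsilon/(8d)$.

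**Step 2: A deterministic bound.** Put

$$\Delta_r=F(\theta^{(r)})-F(\hat\theta),\qquad z=\theta^{(r)}-\hat\theta,\qquad \xi=\nabla\tilde F_r(\hat\theta)-\nabla F(\hat\theta).$$

On $\mathcal E_r$ we have $\nabla^2\tilde F_r\succeq H/(2\kappa)$. Optimality gives $\langle\nabla\tilde F_r(\theta^{(r)}),z\rangle\le0$, and therefore

$$\langle\nabla F(\hat\theta),z\rangle+\frac{\|z\|_H^2}{2\kappa}\le\|\xi\|_{H^{-1}}\|z\|_H .$$

The first term is nonnegative, so $\|z\|_H\le2\kappa\|\xi\|_{H^{-1}}$. Since $\nabla^2F\preceq\kappa H$,

$$\Delta_r\le\langle\nabla F(\hat\theta),z\rangle+\tfrac\kappa2\|z\|_H^2\le2\kappa^3\|\xi\|_{H^{-1}}^2. \tag{5}$$

Separating the rounding error in the vectors $v_s$ gives $\Delta_r\le4\kappa^3\|\xi^0\|_{H^{-1}}^2+\varepsilon/16$ on $\mathcal E_r$, where

$$\xi^0=\sum_s\sum_{e\in\mathcal D_s}(\omega_e-w_e)\{\psi'(a_e^\top\hat\theta)-\psi'(a_e^\top\bar\theta_s)\}a_e .$$

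**Step 3: Contraction.** Given the data and the earlier rounds, the summands of $\xi^0$ are independent and centered. The conditional mean of $\|\xi^0\|_{H^{-1}}^2$ is thus at most

$$\kappa^2\sum_s\sum_{e\in\mathcal D_s}u_e(a_e^\top H^{-1}a_e)\,w_e\{a_e^\top(\hat\theta-\bar\theta_s)\}^2. \tag{6}$$

For $r\ge2$, on $\mathcal E_{r-1}$, inequality (4) bounds (6) by $3\kappa^3\Delta_{r-1}/R$.

For $r=1$, write $\hat\theta-\bar\theta_s=(\hat\theta-\theta)+(\theta-\bar\theta_s)$. Applying (F2) to the full and local posteriors gives

$$E\|\hat\theta-\theta\|_H^2\le\kappa d,\qquad E\{a_e^\top(\theta-\bar\theta_s)\}^2\le\kappa\,a_e^\top A_s^{-1}a_e .$$

Also $u_ea_e^\top H^{-1}a_e\le u_ea_e^\top A_s^{-1}a_e\le K/R$, and $\sum_ew_ea_e^\top H^{-1}a_e\le d$. Hence (6) has mean at most $4\kappa^3Kd/R$. Induction now yields

$$E(\Delta_r1_{\mathcal E_r})\le Kd\,(16\kappa^6/R)^r+\varepsilon/8. \tag{7}$$

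For $r=c$ and $C_1\ge64$, the right side is at most $3\varepsilon/8$.

**Step 4: Message lengths.** Put $n_s=d/K$ in the first round and $n_s=\operatorname{tr}(\tilde H^{-1}\tilde A_s)$ afterwards. These numbers are known to everyone and always sum to $d$. In the first round, and on $\mathcal E_1$ in later rounds,

$$\sum_{e\in\mathcal D_s}w_e/u_e\le2R_r\operatorname{tr}(A^{-1}H_s)\le4Rn_s .$$

By Chernoff's bound, every list has at most $8Rn_s+CL$ entries, outside a further event of probability $\varepsilon/(8d)$. No list has more than $|\mathcal A|$ entries.

An entry consists of a row, the exponent $j$, and the integer $\omega_e/u_e\le1+4Rd$. Since $P/K\preceq A\preceq2\chi P$, we have $|j|\le CL$. An entry therefore takes $C(L+\log|\mathcal A|)$ bits.

On $\mathcal E_r$, the Cauchy–Schwarz inequality and $|\psi'(a_e^\top\vartheta)|\le\kappa|a_e^\top\vartheta|$ give

$$\|v_s\|_{H^{-1}}\le\Big\|\sum_{e\in\mathcal D_s}w_e\{y_e-\psi'(a_e^\top\theta)\}a_e\Big\|_{H^{-1}}+\kappa\|\theta\|_H+3\kappa\|\bar\theta_s\|_H .$$

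The first term has second moment at most $\kappa d$. By (F2) for the prior, $E\|\theta\|_H^2\le\chi d$. The anchors are controlled by Jensen's inequality when $r=1$ and by (7) otherwise. It follows that

$$E(\|P^{-1/2}v_s\|^21_{\mathcal E_r})\le C\kappa^3\chi^2Kd .$$

By Markov's inequality, all rounded coordinates fit in $CL$ bits, outside a further event of probability $\varepsilon/(8d)$.

Impose these length limits. A node that would exceed one sends a failure flag, and the server then reports zero. The stated budget holds on every input. The left side of (1) is at most $3\varepsilon/8+d\cdot3\varepsilon/(8d)\le\varepsilon$. ∎

## Appendix B: Proof of Theorem 3.1

Write $h$ for differential entropy, $\mathbb H$ for discrete entropy and $\mathbb I$ for mutual information. We use three known results.

**(F3)** The orthogonal projection of the uniform distribution on a unit cube onto an $N$-dimensional subspace has density at most $2^{N/2}$ (Ball, 1989).

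**(F4)** Let $S$ be the sum of independent vectors $S_1,\dots,S_\nu$ in $\mathbb R^N$, with densities $f_1,\dots,f_\nu$, and let $f$ be its density. Then

$$h(S)\ge\frac N2\log\nu+\frac1\nu\sum_sh(S_s),\qquad
\log\|f\|_\infty\le\frac N2\log\frac e\nu+\frac1\nu\sum_s\log\|f_s\|_\infty .$$

The first follows from the Shannon–Stam inequality $e^{2h(S)/N}\ge\sum_se^{2h(S_s)/N}$. The second follows from $\|f\|_\infty^{-2/N}\ge e^{-1}\sum_s\|f_s\|_\infty^{-2/N}$ (Bobkov and Chistyakov, 2015). Both deductions use the arithmetic–geometric mean inequality.

**(F5)** If $S\in\mathbb R^N$ and $E\|S\|^2\le Nv$, then $h(S)\le\frac N2\log(2\pi ev)$. If instead $S\in\mathbb Z^N$, then $\mathbb H(S)\le\frac N2\log\{2\pi e(v+1)\}$.

Sections B.1–B.4 treat the normal model, and Section B.5 treats counts.

### B.1 A Random Crossed Design

It suffices to bound the error averaged over a random design. The construction uses paired levels, as in the graph lifts of Bilu and Linial (2006), and the sine transform of Krivine (1979).

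Put $p=\sigma/2$. Let $m\ge1$ be an integer with $D=mp\le q/4$, and put $n=2D\lfloor q/(4D)\rfloor\in[q/4,q/2]$. Arrange $n$ coordinates in blocks of size $2D$. Each block has a left half and a right half, and each half has $m$ groups of $p$ coordinates.

Coordinate $i$ stands for two levels $i^+$ and $i^-$ of one factor. The $j$th coordinate of a left group belongs to factor $j$, and that of a right group belongs to factor $p+j$. Each factor uses $2n/\sigma\le q/\sigma$ levels.

For each node and block, draw a $D\times D$ matrix $\Xi$ with independent entries uniform on $[-\frac12,\frac12]$. Divide it into $p\times p$ tiles, one for each pair consisting of a left and a right group. Put

$$\tau=\frac1{C_2m\sqrt{p\log q}},\qquad\lambda=\frac1{\tau^2D}=C_2^2\,m\log q,\qquad t=K\lambda .$$

Condition each node's matrices on the event that every tile $M$ of $m\tau\Xi$ has $\|M\|\le\frac12$. A tile of $\Xi$ has norm at most $C(\sqrt p+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). For a large universal $C_2$, the conditioning event therefore has probability at least $\frac12$. The conditioned entries remain centered, by symmetry.

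For a tile $M$, let $Q=\sin(\pi M/2)$ entrywise. From $|\sin x-x|\le|x|^3/6$ we get

$$\|Q\|\le\frac\pi4+\frac p6\Big(\frac{\pi}{4C_2\sqrt p}\Big)^3<1 .$$

Let $\pi_M$ be the law of the sign vector of a centered normal vector with covariance $\left(\begin{smallmatrix}I&Q\\Q^\top&I\end{smallmatrix}\right)$. By the arcsine formula, $\pi_M$ has mean zero and covariance $\left(\begin{smallmatrix}I&M\\M^\top&I\end{smallmatrix}\right)$.

For each tile and each $x\in\{+,-\}^\sigma$, the node receives one record. It selects the levels $i^{x_i}$ in the two groups and has weight $2\pi_M(x)/m$. Each used level has total weight one at each node, so (A1) holds with $1+K\sigma\le3Kq$.

Put $\phi_i=(\alpha_{i^+}-\alpha_{i^-})/\sqrt2$. Since $\pi_M$ is centered, no node has cross-information between $\phi$ and the orthogonal component of $\alpha$. We condition throughout on that component and on the public and server randomness. All bounds below are uniform in their values.

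From now on, $H_s$ and $H$ denote restrictions to the $\phi$ coordinates. On each block,

$$H_s=\begin{pmatrix}I&\tau\Xi\\ \tau\Xi^\top&I\end{pmatrix},\qquad\text{and so}\qquad \tfrac12I\preceq H_s\preceq\tfrac32I,\qquad \tfrac K2I\preceq H\preceq2KI .$$

Let $Y_s$ be the complete input of node $s$, including its private randomness. Let $b_s$ be the $\phi$ component of $\sum_{e\in\mathcal D_s}w_ey_ea_e$. The $Y_s$ are independent given $\phi$, and

$$\phi\sim N(0,I),\qquad b_s\mid\phi,H_s\sim N(H_s\phi,H_s),\qquad\hat\phi=H^{-1}\sum_sb_s .$$

The posterior of $\phi$ given $Y_s$ is normal with covariance $(I+H_s)^{-1}$. If $\tilde\phi$ is the $\phi$ component of the output, then

$$F(\tilde\theta)-F(\hat\theta)\ge\tfrac K4\|\tilde\phi-\hat\phi\|^2. \tag{8}$$

Let $\Pi_r$ be the transcript of the first $r$ rounds. Every event $\{\Pi_r=\pi\}$ is a product set in $(Y_1,\dots,Y_K)$, so the inputs remain independent given $(\phi,\Pi_r)$. Also $\mathbb H(\Pi_r)\le T$, and the first-round messages $M_s$ satisfy $\sum_s\mathbb H(M_s)\le T$.

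### B.2 From Entropy to Likelihood Error

Below, $\zeta$ with or without a subscript denotes an independent $N(0,I_n)$ vector. For $0\le\delta\le1$, define

$$X=H^{-1}\Big(\sum_sb_s+\delta\zeta\Big),\qquad\eta(\mathcal F)=\frac1n\,h(X\mid\phi,\mathcal F).$$

Given the design, $\hat\phi-\phi\sim N(0,H^{-1})$. Hence

$$E\{(X-\phi)(X-\phi)^\top\mid H\}\preceq(4/K)I, \tag{9}$$

and $\eta(\mathcal F)\le C$ for every $\mathcal F$.

**Lemma B.1.** *The left side of (1), averaged over the design, is at least $C^{-1}Kn\,e^{2\eta(\Pi_c)}-Cn(\delta^2+e^{-n})$.*

*Proof.* Let $\phi'$ be the projection of $\tilde\phi$ onto the ball of radius $\rho=5\sqrt{n/K}$ about $\phi$. It is a function of $(\phi,\Pi_c)$, so (F5) gives $E\|X-\phi'\|^2\ge ne^{2\eta(\Pi_c)}/(2\pi e)$. On the other hand,

$$\|X-\phi'\|\le\min\{\|\tilde\phi-\hat\phi\|,2\rho\}+(\|\hat\phi-\phi\|-\rho)_++\|X-\hat\phi\| .$$

By Gaussian concentration, the middle term has second moment at most $Ce^{-n}/K$. The last term has second moment at most $4n\delta^2/K^2$. Square, take expectations and use (8). ∎

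This already gives $T\ge Kq$. Take $m=1$ and $\delta=0$, and replace every $\Xi$ by zero. Then $X=\sum_sb_s/(K+1)$, and

$$\sum_sh(b_s\mid\phi,\Pi_c)\ge\tfrac{Kn}2\log(2\pi e)-T .$$

By (F4), $\eta(\Pi_c)\ge-\frac12\log K-C-T/(Kn)$. If $T<Kq$, Lemma B.1 makes the error at least a universal multiple of $q$. This contradicts $\varepsilon\le q/C$.

We now return to random $\Xi$, knowing that $T\ge Kq$, and choose

$$\ell=\log(Kq),\quad k=\Big\lceil\frac{\ell T}{Kq}\Big\rceil,\quad m=\Big\lceil\frac{4ck\ell}{p}\Big\rceil,\quad\delta=(Kq)^{-2c},\quad\gamma=\frac kD .$$

Suppose $mp>q/4$. Since $p\le q/4$, we have $m\ge2$ and $q/4<8ck\ell$. This gives $T\ge Kq^2/(Cc\ell^2)$, which proves (3). We may therefore assume $D\le q/4$. For $q\ge C$,

$$k\ge\ell,\quad T\le4Knk,\quad\gamma\le\tfrac12,\quad\gamma\log(K/\delta)\le1,\quad t\le(Kq)^2,\quad e^{-n}\le\delta^2. \tag{10}$$

### B.3 Two Volume Inequalities

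For a set $B$ of nodes, write $Y_B=(Y_s)_{s\in B}$ and $G_B(u)=\sum_{s\in B}(b_s-H_su)$. We write $G_s$ for $G_{\{s\}}$.

Given points $u_0,\dots,u_k\in\mathbb R^n$, restrict the $k$ differences $u_j-u_0$ to the $i$th half-block. Let $\operatorname{vol}_i$ be the $k$-dimensional volume of the parallelepiped they span, and put

$$\Lambda(u_0,\dots,u_k)=\frac D{nk}\sum_{i=1}^{n/D}\log\operatorname{vol}_i-\tfrac12\log D .$$

The first lemma shows that scores at well-separated points cannot be concentrated. The second shows that independent points of high entropy are well separated.

**Lemma B.2.** *Fix $\phi$, a set $B$ of $\nu$ nodes, and points with finite $\Lambda$. Suppose the $Y_s$, $s\in B$, are independent, and that the law of $Y_s$ is at most $e^{I_s}$ times its law given $\phi$. Then the logarithm of the density of $(G_B(u_j)+\delta\zeta_j)_{j=0}^k$ is everywhere at most*

$$\frac1\nu\sum_{s\in B}I_s+n(k+1)\Big\{\tfrac12\log\frac\lambda\nu+C\Big\}-nk(1-\gamma)\Lambda .$$

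*Proof.* Subtract the component $j=0$ from the others, which preserves volume.

In one block, let $U,V\in\mathbb R^{D\times k}$ contain the left and right parts of the differences $u_j-u_0$. Write $U=Q_UR_U$ and $V=Q_VR_V$, where $Q_U,Q_V$ have orthonormal columns. Let $U_\perp,V_\perp$ be orthonormal bases of the orthogonal complements.

The differences $G_s(u_0)-G_s(u_j)$ have left part $U+\tau\Xi V$ and right part $V+\tau\Xi^\top U$. Retain their coordinates along $U_\perp$ and $V_\perp$, namely

$$\tau\,(U_\perp^\top\Xi Q_V)R_V\qquad\text{and}\qquad\tau\,(Q_U^\top\Xi V_\perp)^\top R_U .$$

The matrices in parentheses are disjoint submatrices of $[Q_U,U_\perp]^\top\Xi\,[Q_V,V_\perp]$. Together they form an orthogonal projection of $\Xi$. Multiplication by $R_V$ has Jacobian $|\det R_V|^{D-k}$, and similarly for $R_U$. Each of $|\det R_U|$ and $|\det R_V|$ is the volume for the corresponding half-block.

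Over all blocks, $N_1=nk(1-\gamma)$ coordinates are retained. Under the law given $\phi$, (F3) bounds their density by

$$2\exp\big[N_1\{\tfrac12\log(2\lambda)-\Lambda\}\big],$$

where the leading factor accounts for the conditioning of $\Xi$.

Retain $G_s(u_0)$ as well. Given $H_s$, it is normal with covariance at least $I/2$, so its conditional density is at most one. Under the assumed law, the joint bound is multiplied by $e^{I_s}$.

Apply the second inequality of (F4) in dimension $N=n+N_1$. The retained coordinates of the sum over $B$ have log density at most

$$\frac N2\log\frac e\nu+\frac1\nu\sum_sI_s+\log2+N_1\{\tfrac12\log(2\lambda)-\Lambda\}.$$

Adding independent noise cannot increase this bound.

There remain $nk\gamma$ coordinates. Given the inputs, $\zeta_0$ and the retained noise, they are normal with covariance $\delta^2I$. They add at most $nk\gamma\log(1/\delta)$ to the bound.

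Finally use $n(k+1)(1-\gamma)\le N\le n(k+1)$ and (10). The bound holds everywhere, because a Gaussian convolution has a continuous density. ∎

**Lemma B.3.** *Let $X_0,\dots,X_k\in\mathbb R^n$ be independent and identically distributed given $\mathcal G$. Suppose that $h(X_0\mid\mathcal G)$ is finite and $E\|X_1-X_0\|^2\le8n$. Then*

$$(1-\gamma)\,E\Lambda(X_0,\dots,X_k)\ge h(X_0\mid\mathcal G)/n-C .$$

*Proof.* Fix $j\ge1$, and condition on $\mathcal G,X_0,\dots,X_{j-1}$. In half-block $i$, choose measurably a subspace $S_i$ of dimension $k-1$ that contains the earlier differences. Let $r_{ij}$ be the distance from $S_i$ of that half-block of $X_j-X_0$. Then $\operatorname{vol}_i\ge\prod_{j=1}^kr_{ij}$.

Polar coordinates in $S_i^\perp$ give

$$\int_{\mathbb R^D}\operatorname{dist}(x,S_i)^{-(D-k)}e^{-\|x\|^2/2}\,dx=|\mathbb S^{D-k}|\sqrt{\pi/2}\,(2\pi)^{(k-1)/2}\le C^DD^{-(D-k)/2}.$$

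Normalize the integrand, and take the product over half-blocks as a comparison density for $X_j-X_0$. Since entropy is at most cross-entropy,

$$h(X_0\mid\mathcal G)=h(X_j\mid\mathcal G,X_0,\dots,X_{j-1})\le Cn+(D-k)\sum_i\big(E\log r_{ij}-\tfrac12\log D\big).$$

Average over $j$ and divide by $n$. ∎

### B.4 The Entropy Removed by One Round

**Lemma B.4 (A general round).** *Let $|B|=\nu\ge K/3$. Let $\Pi$ be one of the transcripts $\Pi_r$, or be empty. Let $M=(M_s)_{s\in B}$, where $M_s$ is a discrete function of $(\phi,\Pi,Y_s)$. Then*

$$\eta(Y_{B^c},\Pi,M)\ge\eta(Y_B,\Pi)-\tfrac12\log t-C-\frac{3\,\mathbb H(\Pi,M)}{Knk}.$$

*Proof.* Given $(\phi,\Pi)$, draw $k+1$ independent copies $Y^0,\dots,Y^k$ of $Y_{B^c}$, independently of $Y_B$. Let $X_j$ be the value of $X$ computed from $(Y^j,Y_B,\zeta_j)$.

The $X_j$ are independent and identically distributed given $(\phi,\Pi,Y_B)$. By (9) and Lemma B.3,

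$$(1-\gamma)E\Lambda(X_0,\dots,X_k)\ge\eta(Y_B,\Pi)-C. \tag{11}$$

Now condition instead on $\mathcal G=(\phi,\Pi,M,Y^0,\dots,Y^k)$. The $Y_s$, $s\in B$, are then independent. Each has its law given $\phi$, conditioned on a set of probability $e^{-I_s}$. By the product structure, $E\sum_{s\in B}I_s\le\mathbb H(\Pi,M)$.

Let $H^j$ and $b^j$ be the values of $H$ and $\sum_sb_s$ for the $j$th copy, and let $\varphi_\delta$ be the $N(0,\delta^2I)$ density. The conditional density of $(X_0,\dots,X_k)$ at $(u_0,\dots,u_k)$ is

$$E\Big[\prod_j\det(H^j)\,\varphi_\delta(H^ju_j-b^j)\,\Big|\,\mathcal G\Big]\le(2K)^{n(k+1)}E\Big[\prod_j\varphi_\delta\{z_j-G_B(u_j)\}\,\Big|\,\mathcal G\Big].$$

Here $z_j=H^ju_j-b^j+G_B(u_j)$ depends only on $u_j$ and $Y^j$. The last expectation is therefore the density in Lemma B.2, evaluated at $(z_0,\dots,z_k)$.

Evaluate at $u_j=X_j$, take logarithms and average. With (11), this gives

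$$h(X_0,\dots,X_k\mid\mathcal G)\ge-n(k+1)\{\tfrac12\log t+C\}-\frac{\mathbb H(\Pi,M)}\nu+nk\{\eta(Y_B,\Pi)-C\}.$$

Each $(\phi,\Pi,M,Y^j,X_j)$ has the law of $(\phi,\Pi,M,Y_{B^c},X)$. By subadditivity, the left side is at most $n(k+1)\,\eta(Y_{B^c},\Pi,M)$. Divide by $n(k+1)$ and use $\eta(Y_B,\Pi)-C\le0$. ∎

Lemma B.4 allows the nodes to know $\phi$. The next lemma gains a factor $K$ from the fact that the first messages are formed without it.

**Lemma B.5 (The first round).** *If $K/3\le|B|\le2K/3$, then $\eta(Y_{B^c},\Pi_1)\ge-\frac12\log t-C$.*

*Proof.* Put $g_s=b_s-H_s\phi$ and $\mathcal F=(\phi,Y_{B^c},\Pi_1)$. Let $M_s$ be the first message of node $s$.

*Step 1: Each score remains uncertain.* Let $\phi_0=\phi$, and draw $\phi_1,\dots,\phi_k$ independently from the posterior given $Y_s$. That posterior has covariance between $\frac25I$ and $I$. Lemma B.3 gives $(1-\gamma)E\Lambda(\phi_0,\dots,\phi_k)\ge-C$. Moreover,

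$$\mathbb I(Y_s;\phi_1,\dots,\phi_k,M_s\mid\phi_0)\le k\{h(\phi)-h(\phi\mid Y_s)\}+\mathbb H(M_s)\le Cnk+\mathbb H(M_s). \tag{12}$$

Let $f$ be the density of $Z=(G_s(\phi_j)+\delta\zeta_j)_{j=0}^k$ given $(\phi_0,\dots,\phi_k,M_s)$. Let $f_0$ be the density obtained when the points $\phi_j$ are held fixed and $Y_s$ is drawn from its law given $\phi_0$ alone.

By data processing, $E\log\{f(Z)/f_0(Z)\}$ is at most the right side of (12). Lemma B.2, with $\nu=1$ and $I_s=0$, bounds $\log f_0$. Hence

$$h(Z\mid\phi_0,\dots,\phi_k,M_s)\ge-n(k+1)(\tfrac12\log\lambda+C)-\mathbb H(M_s).$$

Each $(Y_s,\phi_j)$ has the law of $(Y_s,\phi)$, and $M_s$ depends on $Y_s$ only. Subadditivity therefore gives

$$h\big(\sqrt\lambda\,(g_s+\delta\zeta_s)\mid\phi,M_s\big)\ge-Cn-\mathbb H(M_s)/k .$$

Put $S=\sqrt\lambda\sum_{s\in B}(g_s+\delta\zeta_s)$, using fresh noise vectors. Its summands are independent given $\mathcal F$. By (F4) and $\sum_s\mathbb H(M_s)\le4Knk$,

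$$h(S\mid\mathcal F)\ge\tfrac n2\log K-Cn. \tag{13}$$

*Step 2: The scores carry information about $X$.* Let $W_s$ be $K\sqrt\lambda\,g_s$ rounded to $\mathbb Z^n$, and put $W=(W_s)_{s\in B}$. Let $V$ be $K^{-1}\sum_{s\in B}W_s$ rounded to $\mathbb Z^n$.

Every coordinate of $V-\sqrt\lambda\sum_{s\in B}g_s$ is at most one in absolute value, so $E\|S-V\|^2\le2n$. By (13) and (F5),

$$\mathbb H(V\mid\mathcal F)\ge h(S\mid\mathcal F)-h(S\mid V,\mathcal F)\ge\tfrac n2\log K-Cn .$$

Put $\Gamma=H-(K+1)I$. The definition of $X$ gives

$$\sum_{s\in B}g_s=\Big\{(K+1)(X-\phi)+\phi-\sum_{s\notin B}g_s\Big\}+\Gamma(X-\phi)-\delta\zeta .$$

The term in braces is a function of $(X,\mathcal F)$. The matrices $H_s-I$ are independent and centered, so $E\|\Gamma\|_F^2\le K\tau^2nD/4=Kn/(4\lambda)$. By (9), $\lambda E\|\Gamma(X-\phi)\|^2\le n$.

Thus $V$ is within mean squared distance $Cn$ of an integer-valued function of $(X,\mathcal F)$. By (F5), $\mathbb H(V\mid X,\mathcal F)\le Cn$. Consequently,

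$$\mathbb I(X;W\mid\mathcal F)\ge\mathbb I(X;V\mid\mathcal F)\ge\tfrac n2\log K-Cn. \tag{14}$$

*Step 3: Entropy remains after the scores are revealed.* Given $\phi$, $Y_B$, $\zeta$ and the design, $X$ is normal with covariance at least $I/(24K)$. Hence $\eta(Y_B)\ge-\frac12\log K-C$.

Since $E\|g_s\|^2=n$, (F5) and (10) give $\mathbb H(W_s)\le Cn\ell\le Cnk$. Apply Lemma B.4 with empty $\Pi$ and messages $(M_s,W_s)$. The first messages of $B^c$ are functions of $Y_{B^c}$, so

$$\eta(Y_{B^c},\Pi_1,W)\ge-\tfrac12\log K-\tfrac12\log t-C .$$

Finally, $\eta(Y_{B^c},\Pi_1)=\eta(Y_{B^c},\Pi_1,W)+\mathbb I(X;W\mid\mathcal F)/n$. Inequality (14) completes the proof. ∎

**Proof of (3) in the normal model.** Split the nodes into sets $B_1,B_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Put $\eta_r=\min_i\eta(Y_{B_i},\Pi_r)$. Lemma B.5 gives $\eta_1\ge-\frac12\log t-C$.

The round-$(r+1)$ messages of $B^c$ are functions of $(Y_{B^c},\Pi_r)$. Lemma B.4 and (10) therefore give $\eta_{r+1}\ge\eta_r-\frac12\log t-C$. It follows that

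$$\eta(\Pi_c)\ge\eta_c\ge-\tfrac c2\log t-Cc .$$

By (10), the remainder in Lemma B.1 is at most $Cn(Kq)^{-4c}$. For $q\ge C$, this is less than half of the main term. Hence $\varepsilon\ge Kq\,(Ct)^{-c}$.

Since $m\le1+8ck\ell/\sigma$ and $k\le2\ell T/(Kq)$,

$$(Kq/\varepsilon)^{1/c}\le Ct\le CK\log q+\frac{Cc\,\ell^3\,T}{\sigma q}.$$

If the constant in (2) is large enough, the first term on the right is at most half of the left side. This proves (3). ∎

### B.5 Poisson and Binomial Responses

We convert a protocol for counts into a protocol for the normal instance above. Let $\mu_0$ and $v_0\le1$ be the mean and variance of a unit-weight response at linear predictor zero.

A node with normal record $(a_e,w_e,y_e)$ forms the weight $w_e^J=\lceil Jw_e/v_0\rceil$. As its count $w_e^Jy_e^J$, it takes the admissible integer nearest to

$$w_e^J\mu_0+\sqrt J\,w_ey_e .$$

The nodes run the count protocol on these records, and the server multiplies its output $\tilde\alpha^J$ by $\sqrt J$. For large $J$, conditions (A1) and (A2) hold with $\chi=3Kq$ and $\kappa=6$.

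In the count model with parameter $\alpha/\sqrt J$, the count has mean $w_e^J\mu_0+\sqrt Jw_ea_e^\top\alpha+O(1)$ and variance $Jw_e\{1+o(1)\}$. Fix the design and $\alpha$. By the local limit theorem, the total variation distance between the constructed and genuine counts tends to zero. The rescaled truncated prior also converges to $N(0,I)$ in total variation. By dominated convergence, the distance between the joint laws of design and counts tends to zero.

Let $F^J$ be the objective for the constructed counts, with minimizer $\hat\alpha^J$. Taylor expansion gives

$$F^J(\vartheta/\sqrt J)-F^J(0)\to F(\vartheta)-F(0)$$

locally uniformly. By convexity, $\sqrt J\hat\alpha^J\to\hat\alpha$ almost surely.

Let $H$ again denote the full matrix of the normal instance. Since $\nabla^2F^J\succeq JH/6$ on $\Theta$,

$$F(\sqrt J\tilde\alpha^J)-F(\hat\alpha)\le12\{F^J(\tilde\alpha^J)-F^J(\hat\alpha^J)\}+\|\sqrt J\hat\alpha^J-\hat\alpha\|_H^2 .$$

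The loss in (1) is bounded, so the new protocol has average error at most $12\varepsilon+o(1)$. The $o(1)$ term does not depend on the protocol. Only finitely many design distributions occur in the proof, so one sufficiently large $J$ serves for all of them. The normal lower bound with $13\varepsilon$ in place of $\varepsilon$ completes the proof of Theorem 3.1. ∎

## Appendix C: Proof of Corollary 3.2

Put $L_0=\log(Kq^2/\varepsilon)$.

**Lower bound.** If (2) holds, then $c\le L_0$, and Theorem 3.1 gives the claim. If (2) fails and $\sigma=2$, then $q(Kq/\varepsilon)^{1/c}\le CKq\log q$, and the bound $T\ge Kq$ suffices.

**Upper bound.** Run Algorithm 1 for $\min\{c,\lceil L_0\rceil\}$ rounds. This changes $(Kq/\varepsilon)^{1/c}$ by at most a factor $e$, and it makes $L\le CL_0$.

In case (i), $|\mathcal A|=q^2/4$, and Theorem 2.1 gives the claim.

In case (ii), condition (2) and $\log|\mathcal A|\le\sigma\log q$ give a budget of $\sigma q(Kq/\varepsilon)^{1/c}$, up to powers of $L_0$. Alternatively, each node can send its cross-product summaries

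$$P^{-1/2}H_sP^{-1/2}\qquad\text{and}\qquad P^{-1/2}\sum_{e\in\mathcal D_s}w_ey_ea_e$$

in one round, with $CL_0$ bits per entry. The matrix entries are at most $\chi$, and the vectors and $\hat\theta$ obey the moment bounds of Appendix A. With probability at least $1-\varepsilon/(2q)$, the reconstructed objective therefore has Hessian at least $H/2$, and its gradient error $\xi$ at $\hat\theta$ satisfies $\|\xi\|_{H^{-1}}^2\le\varepsilon/4$. Inequality (5) with $\kappa=1$ gives (1), at a cost of $CKq^2L_0$ bits. Taking the cheaper protocol completes the proof. ∎
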